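# Post-selection inference for black-box algorithms from few reruns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning pipeline selects a model, and one wants a confidence bound for a parameter of that model that is valid conditionally on the selection. The optimal bound is known when the selection event can be written down. We study how many reruns are needed to match it when the pipeline is a black box. In the Gaussian model, we give three procedures, each with finite-sample conditional coverage for every pipeline. The first audits any claimed description of the selection event with seven reruns. It covers whether or not the claim is true, and returns exactly the optimal bound if it is. The second comes within $\varepsilon$ of the optimal power for unknown convex selection regions with $O(\log(1/\varepsilon))$ reruns, regardless of the dimension or the probability of selection. This order is optimal. The third handles arbitrary pipelines, and its number of reruns is minimax optimal up to the square root of a logarithm.

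## 1 Introduction

We observe $Y\sim N(\mu,\Sigma)$ in $\mathbb R^d$, with $\mu$ unknown and $\Sigma$ known. An algorith $\mathcal A$, possibly randomized, selects a model $\hat m=\mathcal A(Y)$ from a countable list. Each model $m$ comes with a parameter $\theta_m=\eta_m^\top\mu$, such as the coefficient of a selected feature or the true score of a selected predictor. We want a lower confidence bound $L$ such that

$$
\mathbb P_\mu(L\le\theta_m\mid \hat m=m)\ge 1-\alpha\quad\text{for all }\mu\text{ and }m. \tag{1}
$$

Upper bounds are symmetric, and the two together give an interval.

If the event $\{\mathcal A(Y)=m\}$ is known, a truncated Gaussian calculation solves (1) optimally [4, 10]. Often it is not known. For example, $\mathcal A$ may be an automated pipeline with several tuning stages, or a coding agent [6]. Markovic, Taylor and Taylor [13] therefore posed the problem for a *black box*, which can be rerun on inputs of our choice but cannot be inspected.

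Each rerun costs as much as the original analysis. This raises the question studied here: **how many reruns are needed to guarantee (1) for every $\mathcal A$, while losing at most $\varepsilon$ in power against an oracle that knows the selection event?**

Monte Carlo estimation of an event of probability $w$ suggests the answer $1/(w\varepsilon^2)$, and we show that this is right in the worst case. It may seem that simple events cannot be cheaper. A few reruns cannot confirm that an event is simple, and (1) must hold even when it is not.

However, confirmation is unnecessary. Suppose a description overstates the selection event, so that a test based on it rejects too often. Random reruns inside the described region then fail with a matching probability. Withholding the bound when they fail restores (1), and costs nothing when the description is correct.

### 1.1 Related work

**Known selection events.** Lee et al. [10] treat polyhedral events, and Fithian, Sun and Taylor [4] develop the optimality theory. Parametric programming computes more complicated events along a line [3]. Katsuoka et al. [8] automate the derivation for rationally expressible algorithms. These methods need access to the internal operations of $\mathcal A$.

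**Black-box selection.** Existing methods learn the selection probability from reruns [11, 13], learn the conditional law with a transport map [12], or approximate the p-value by importance sampling [5]. Their guarantees are asymptotic or depend on the quality of the approximation. Banerjee [1] bounds unconditional noncoverage by a leakage term. Splitting and randomization [15] need no reruns, but they change the input of $\mathcal A$, and so do not apply to a selection already made from all of $Y$.

**Exact Monte Carlo inference.** Validity with finitely many simulations is classical [2], and Harrison [7] obtains it for confidence intervals. Our procedure for arbitrary pipelines is a stratified form of his weighted rank construction. Saha and Ramdas [16] obtain coverage conditional on the survival of a black-box change detector by multiplying the level of a test by an unbiased simulation estimate of the conditioning probability. Proposition 2 uses their device. Checking that a search would have found the same interval from another starting point is borrowed from slice sampling [14].

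To our knowledge, no earlier method reproduces the optimal bound with finitely many reruns while remaining valid for every black box, and the necessary number of reruns was not known.

**Table 1.** Reruns needed for a power loss of at most $\varepsilon$. The selection event and its probability $w$ are taken along the line defined in Section 2. In every row, coverage holds for all algorithms.

| Selection event | Reruns | Result |
|---|---|---|
| Any set, correctly described | $7$, with no loss | Theorem 1 |
| An unknown interval (convex selection regions) | $\Theta(\log(1/\varepsilon))$ | Theorem 2 |
| A union of $K\ge3$ unknown intervals | $\tilde\Theta\big(w^{-1}\min\{\sqrt K/\varepsilon,\ \varepsilon^{-2}\}\big)$ | Theorems 3 and 4 |
| Arbitrary, possibly randomized | $\tilde\Theta(w^{-1}\varepsilon^{-2})$ | Theorems 3 and 4 |

### 1.2 Contributions and outline

- Section 3 shows that seven reruns make any description of the selection event safe to use. The description may be wrong, and it may depend on the data.
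- Section 4 determines the cost of convex selection. It is exponentially smaller than the Monte Carlo cost and does not depend on $w$.
- Section 5 gives upper and lower bounds for general selection that match up to a factor $\sqrt{\log B}$ in the number $B$ of reruns.

Section 2 sets up the problem and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Some basic results

**Notation.** Let $\phi$ be the standard normal density, $\bar\Phi$ its upper tail, and $\phi_\theta(t)=\phi(t-\theta)$. We fix $\alpha\in(0,0.1]$ and an effect size $\delta>0$. Positive constants $c,C$ depend only on $\alpha$ and $\delta$, and may change from line to line. No procedure uses $\delta$.

We use the standard reduction to a line [10]. Fix $m$ and scale $\eta_m$ so that $\eta_m^\top\Sigma\eta_m=1$. Then $T=\eta_m^\top Y\sim N(\theta_m,1)$ is independent of $Z=Y-T\Sigma\eta_m$. Given $Z$, define the *selection function*

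$$
\pi(t)=\mathbb P\big(\mathcal A(Z+t\Sigma\eta_m)=m\mid Z\big),\qquad w_\theta=\int\phi_\theta\,\pi .
$$

A *rerun at $t$* runs $\mathcal A$ on $Z+t\Sigma\eta_m$ with fresh randomness. It *succeeds* if it returns $m$. If the random seed can be held fixed, one may instead condition on it and treat $\mathcal A$ as deterministic. For deterministic $\mathcal A$, we have $\pi=1_E$ for a set $E\subseteq\mathbb R$.

A *procedure with budget $B$* sees $T$, may toss coins, makes at most $B$ adaptive reruns, and returns $L\in[-\infty,\infty]$. Let $\psi_\theta(t)$ be the probability that $L>\theta$, given $T=t$ and the selection of $m$. The procedure is *valid* if

$$
\int\phi_\theta\,\pi\,\psi_\theta\le\alpha w_\theta\quad\text{for all }\theta\text{ and all measurable }\pi:\mathbb R\to[0,1]. \tag{2}
$$

Averaging (2) over $Z$ gives (1). When $d=1$ the reduction loses nothing, so our lower bounds are not caused by it.

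The oracle uses the p-value

$$
p_\theta(t)=\frac1{w_\theta}\int_t^\infty\phi_\theta\,\pi, \tag{3}
$$

and returns the solution $L^*$ of $p_{L^*}(T)=\alpha$. By the Neyman–Pearson lemma, it has the largest probability of excluding each value below the true parameter, subject to (2). The *regret* of a procedure is

$$
\operatorname{Reg}(\pi,\theta)=\mathbb P_{\theta+\delta}(L^*>\theta\mid\hat m=m)-\mathbb P_{\theta+\delta}(L>\theta\mid\hat m=m).
$$

We compare power because even the oracle's intervals can have infinite expected length [9].

**Proposition 1.** *A valid procedure with budget $0$ has $\psi_\theta(t)\le\alpha$ for each $\theta$ and almost every $t$.*

Thus nothing can be learned without reruns. For a single hypothesis, one rerun already helps. Given a set $D\subseteq\mathbb R$ of positive measure, let $P^D_\theta$ be $N(\theta,1)$ conditioned on $D$. Let $p^D_\theta$ and $L^D$ be the oracle's p-value and bound for $\pi=1_D$.

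**Proposition 2.** *Fix $\theta$ and $D$. Reject $\theta$ if $T\in D$, $p_\theta^D(T)<\alpha$, and a rerun at a draw from $P_\theta^D$ succeeds. This test has conditional level $\alpha$ for every $\pi$. It equals the oracle test when $\pi=1_D$.*

Two obstacles separate this from a confidence bound. A bound must reject infinitely many values of $\theta$, and each of them calls for a different rerun distribution. Also, any useful guess $D$ depends on $T$. The next section removes both obstacles.

## 3 A general framework for auditing a claimed selection event

Suppose that the pipeline returns a *report* $D\subseteq\mathbb R$ along with the model. The report is a claim that every $t\in D$ would have led to the same model and the same report. It may come from a simplified analysis, a fitted surrogate, or a search. We require only that it lie in a countable family of sets of positive measure, which may depend on $m$ and $Z$. We call the report *truthful* if its claim holds almost surely.

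Let $D$ have positive measure on both sides of $t$. For $u\in(0,1)$, let $\theta_u(t)$ solve $p^D_\theta(t)=u$, so that $L^D(t)=\theta_\alpha(t)$. Define

$$
Q_u^t=P^D_{\theta_u(t)}\big(\,\cdot\mid(-\infty,t]\big),\qquad \beta=\frac{\alpha}{2-\alpha}.
$$

The level $\beta$ has half the odds of $\alpha$.

**Algorithm 1 (audit).** The input is $T$, the model $m$ and the report $D$.

1. If $T\notin D$, or $D$ has measure zero on one side of $T$, return $-\infty$.
2. Independently draw one point from $Q_\alpha^T$ and six points from $Q_\beta^T$.
3. Rerun the pipeline at these seven points.
4. If all seven runs return $(m,D)$, return $L^D(T)$. Otherwise return $-\infty$.

**Theorem 1.** *For every pipeline, every $\theta$, and every pair $(m,D)$ of positive probability, Algorithm 1 satisfies*

$$
\mathbb P_\theta\big(L\le\theta\mid\text{the pipeline returns }(m,D)\big)\ge1-\alpha .
$$

*If the report is truthful, then $L=L^D(T)$ almost surely on $\{T\in D\}$. In particular, if $\pi=1_D$ and $D$ is always reported, then $L=L^*$.*

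The claim $D=\mathbb R$ says that the selection does not depend on $T$. With $z_u=\bar\Phi^{-1}(u)$, it gives the following rule.

**Corollary 1.** *Rerun $\mathcal A$ at seven independent points $T-z_u+\zeta$, where $\zeta$ is standard normal conditioned on $\zeta\le z_u$. Use $u=\alpha$ once and $u=\beta$ six times. Return the unadjusted bound $T-z_\alpha$ if all seven succeed, and $-\infty$ otherwise. This procedure satisfies (1) for every $\mathcal A$.*

**Remark 1.** As with any randomized procedure, coverage averages over the reruns. It is not conditional on passing the audit, so a failed audit must not be repeated. Auditing both endpoints gives the oracle's equal-tailed interval from fourteen reruns.

## 4 Unknown convex selection regions

Many algorithms select each model on a convex set. Examples include the lasso with its signs, forward stepwise regression with its order and signs, and choosing the largest of several scores. Along the line, the selection event is then an interval. We find a candidate interval by bisection and submit it as a report.

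**Algorithm 2 (search and audit).** Given $B\ge40$, put $k=\lfloor(B-24)/16\rfloor$, $H=2^{k/2}$ and $h=2^{-k/2}$.

1. Partition $\mathbb R$ into half-open blocks of length $H$, with a uniformly random shift. Cut each block into $2^k$ cells of length $h$. Keep this grid fixed below.
2. Define the *search from $t$* as follows. Rerun at both ends of the cell containing $t$, and give no report if either rerun fails. Otherwise, proceed as if the selection event were an interval: bisect on each side to find the outermost successful grid points of the block. Report the half-open interval between them.
3. Search from $T$. If there is a report, apply Algorithm 1 to the pipeline consisting of $\mathcal A$ followed by the search.
4. If there is no report, return $+\infty$ with probability $\alpha$ and $-\infty$ otherwise.

A search takes at most $2k+2$ reruns, so the total is at most $8(2k+3)\le B$. For $B<40$, use Step 4 alone. The coin in Step 4 serves only to match the oracle's trivial power $\alpha$ on very short intervals. Always returning $-\infty$ there is also valid.

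**Theorem 2.**

*(a) Algorithm 2 is valid. For every interval $E$ of positive length, bounded or not, and every $\theta$,*

$$
\operatorname{Reg}(1_E,\theta)\le C\,2^{-B/64}.
$$

*(b) For every valid procedure with budget $B$, there are a half-line $E$ and a value $\theta$ with $\operatorname{Reg}(1_E,\theta)\ge c\,4^{-B}$.*

The bound in (a) does not involve the dimension, the number of models, or the probability of selection. Convexity is used only for power.

## 5 A simulation-based approach for arbitrary selection

### 5.1 An upper bound

**Algorithm 3 (stratified ranks).** Given $B\ge2$, put $n=\lfloor B/2\rfloor$, $R=8\sqrt{\log B}$, $h=R/n$ and $I_j=[jh,(j+1)h)$ for $j\in\mathbb Z$.

1. Let $I_J$ contain $T$. Put $X_J=T$ and $S_J=1$. For $j\ne J$, draw $X_j$ uniformly from $I_j$.
2. For $0<|j-J|\le n$, rerun at $X_j$ and let $S_j$ indicate success.
3. Impute $S_j=0$ for $j<J-n$ and $S_j=1$ for $j>J+n$.
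4. With $W_j=S_j\phi_\theta(X_j)$, reject $\theta$ if $\sum_{j\ge J}W_j<\alpha\sum_jW_j$. Return the supremum of the rejected values, or $-\infty$ if there are none.

Step 3 treats the unexplored part of the line in the least favorable way, as in [17].

Let $\mathcal E(w,K)$ be the class of pairs $(\pi,\theta)$ with $w_\theta\ge w$ for which $\pi$ is the indicator of a union of at most $K$ intervals. For $K=\infty$, allow every measurable $\pi$. Define

$$
\rho(x,K)=\min\big\{1,\ x^{-1/2},\ \sqrt K/x\big\}.
$$

**Theorem 3.** *Algorithm 3 is valid. For all $w>0$, all $1\le K\le\infty$ and all $(\pi,\theta)\in\mathcal E(w,K)$,*

$$
\operatorname{Reg}(\pi,\theta)\le C\,\rho\big(wB/\sqrt{\log B},\,K\big).
$$

The algorithm needs neither $w$ nor $K$.

### 5.2 A lower bound

**Theorem 4.** *Let $0<w\le1/20$, $3\le K\le\infty$ and $B\ge1$. Every valid procedure with budget $B$ satisfies*

$$
\sup_{(\pi,\theta)\in\mathcal E(w,K)}\operatorname{Reg}(\pi,\theta)\ge c\,\rho(wB,K).
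$$

*This holds even if $w$ and $K$ are known and validity is required only on $\mathcal E(w,K)$.*

The exponential rate of Theorem 2 is therefore already lost with three intervals. By Theorem 1, the added cost lies in finding the event, since auditing it still takes seven reruns.

## 6 Conclusion

Conditional inference after black-box selection costs a constant number of reruns when the selection event can be guessed. It costs logarithmically many in $1/\varepsilon$ when the selection is convex, and polynomially many in general. In each case coverage holds without any assumption on the algorithm.

Two gaps remain. Theorems 3 and 4 differ by a factor $\sqrt{\log B}$ in the budget, and the rate for $K=2$ is not determined. We also assume a known covariance matrix and have not optimized the constants.

---

# Supplementary Material

Section A.1 contains two standard lemmas. Section A.2 proves the results of the paper in order.

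## A Omitted proofs

### A.1 Auxiliary lemmas

**Lemma 1.** *Let $\pi$ have positive integral.*

*(a) If $\pi$ has mass on both sides of $t$, then $\theta\mapsto p_\theta(t)$ increases continuously and strictly from $0$ to $1$. Hence $L^*(t)>\theta$ if and only if $p_\theta(t)<\alpha$.*

*(b) Given selection, $p_\theta(T)$ is uniform under $\theta$. Under $\theta+\delta$, it has a nonincreasing density.*

*Proof.* We have

$$
\frac{p_\theta(t)}{1-p_\theta(t)}=\frac{\int_{s>t}e^{\theta(s-t)}\phi(s)\pi(s)\,ds}{\int_{s\le t}e^{\theta(s-t)}\phi(s)\pi(s)\,ds}.
$$

The numerator increases from $0$ to $\infty$ and the denominator decreases from $\infty$ to $0$. This proves (a).

Uniformity in (b) is the probability integral transform. Under $\theta+\delta$, the density at $u$ is proportional to $e^{\delta t}$, evaluated at the upper $u$-quantile $t$ of the conditional law under $\theta$. This quantile is nonincreasing in $u$. ∎

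**Lemma 2.** *Fix $\pi$ and $\theta$. Let $p_\theta(t^*)=\alpha$, $\psi^*=1_{(t^*,\infty)}$ and $\ell=\phi_{\theta+\delta}/\phi_\theta$. For a valid procedure, put $\Delta=\alpha w_\theta-\int\phi_\theta\pi\psi_\theta\ge0$. Then*

$$
w_{\theta+\delta}\operatorname{Reg}(\pi,\theta)=\int|\ell-\ell(t^*)|\,|\psi^*-\psi_\theta|\,\phi_\theta\pi+\ell(t^*)\Delta .
$$

*Proof.* The left side is $\int\ell(\psi^*-\psi_\theta)\phi_\theta\pi$, and $\Delta=\int(\psi^*-\psi_\theta)\phi_\theta\pi$. The functions $\ell-\ell(t^*)$ and $\psi^*-\psi_\theta$ never have opposite signs. ∎

### A.2 Proofs of the main results

**Proof of Proposition 1.** Without reruns, $\psi_\theta$ does not depend on $\pi$. Apply (2) to the indicator of $\{\psi_\theta>\alpha\}$. ∎

**Proof of Proposition 2.** The first two conditions hold with probability $\alpha\int_D\phi_\theta$. Independently, the rerun succeeds with probability $\int_D\phi_\theta\pi/\int_D\phi_\theta$. The product is at most $\alpha w_\theta$. If $\pi=1_D$, the rerun always succeeds. ∎

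**Proof of Theorem 1.** All seven points lie in $D$, which proves the claims about truthful reports.

For coverage, fix $\theta$ and $(m,D)$, and write $P=P^D_\theta$ and $p=p_\theta^D$. Let $f(t)$ be the probability that a run at $t$ returns $(m,D)$. The audit passes at $t$ with probability

$$
V(t)=Q^t_\alpha(f)\,Q_\beta^t(f)^6 .
$$

Put $F=P(f)$ and $r=P(fV1\{p<\alpha\})$. Outside $D$ the output is $-\infty$. By Lemma 1(a), it therefore suffices to show that $r\le\alpha F$.

*Step 1: comparing the rerun distributions with $P$.* For any bounded $g\ge0$,

$$
\frac{1-u}{u}\,Q^t_u(g)=\frac{\int_{D\cap(-\infty,t]}g(s)e^{\theta_u(t)(s-t)}\phi(s)\,ds}{\int_{D\cap(t,\infty)}e^{\theta_u(t)(s-t)}\phi(s)\,ds}. \tag{S1}
$$

Since $\theta_u(t)$ increases with $u$, this expression is nonincreasing in $u$. At $u=p(t)$ we have $\theta_u(t)=\theta$, and it equals $P(g1_{(-\infty,t]})/p(t)$.

Let $\lambda=\alpha/(1-\alpha)$, so that $\beta/(1-\beta)=\lambda/2$. Taking $g=f$ in (S1) gives

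$$
Q_\alpha^t(f)\le\frac{\lambda F}{p(t)}\ \text{ if }p(t)\le\alpha,\qquad
Q_\beta^t(f)\le\frac{\lambda F}{2p(t)}\ \text{ if }p(t)\le\beta. \tag{S2}
$$

Next, let $q=P(1-f\mid p\ge\alpha)$. If $\beta\le p(t)<\alpha$, then $\{p\ge\alpha\}\subseteq(-\infty,t]$. Taking $g=1-f$ gives

$$
Q^t_\beta(1-f)\ge\frac\lambda2\cdot\frac{(1-\alpha)q}{\alpha}=\frac q2\quad\text{if }\beta\le p(t)<\alpha. \tag{S3}
$$

In the next two steps we use that $p$ is uniform under $P$.

*Step 2: the case $q\le0.28$.* By (S3),

$$
r\le\alpha-(\alpha-\beta)\big[1-(1-q/2)^6\big].
$$

The bracket is concave in $q$ and vanishes at $0$. Since $0.86^6<0.405$, it is at least $(0.595/0.28)q\ge(19/9)q$. Also,

$$
\frac{\alpha-\beta}{\alpha}=\frac{1-\alpha}{2-\alpha}\ge\frac9{19}.
$$

Hence $r\le\alpha(1-q)$. Splitting $F$ over $\{p\ge\alpha\}$ and its complement gives

$$
F\ge(1-\alpha)(1-q)+r\ge\frac{1-\alpha}{\alpha}r+r=\frac r\alpha .
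$$

*Step 3: the case $q>0.28$.* On $\{p\le\beta\}$, use the second bound in (S2). On $\{\beta<p<\alpha\}$, use the first bound together with (S3). This gives

$$
r\le\int_0^\infty\min\Big\{1,\frac{\lambda F}{2u}\Big\}^6du+0.405\int_\beta^\alpha\frac{\lambda F}{u}\,du
\le(0.6+0.405\log2)\lambda F\le0.9\,\lambda F .
$$

Since $\alpha\le0.1$, we have $0.9\lambda\le\alpha$. ∎

**Proof of Theorem 2(a).** Condition on the grid. Theorem 1 gives conditional level $\alpha$ for each of the countably many reports, and the coin gives level $\alpha$ when there is no report. Averaging proves validity.

For the regret, assume $B\ge40$ and translate so that $\theta=0$. In each block, let $D$ be the union of the cells with both endpoints in $E$. The search from any point of $D$ reports $D$, and the search from any other point of $E$ in the block gives no report. So all reports are truthful.

*Step 1: the scale of the conditional law.* Let $x$ be the point of the closure of $E$ nearest to $0$. Put $s=\min\{|E|,1/(1+|x|)\}$ and $y=|t-x|$. For a mean $\nu\in[0,\delta]$, the density of $P_\nu^E$ is proportional on $E$ to $e^{G(t)}$, where

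$$
G(t)=-|x|y-y^2/2+\nu(t-x).
$$

The set $E$ contains an interval of length $s/2$ adjacent to $x$, on which $G\ge-1-\delta$. Everywhere on $E$,

$$
G(t)\le-(1+|x|)y+(1+\delta)^2/2\le-y/s+C .
$$

Therefore

$$
\frac{dP^E_\nu}{dt}(t)\le\frac Cs\,e^{-|t-x|/s}\qquad\text{for all }\nu\in[0,\delta]. \tag{S4}
$$

*Step 2: the case $s<\sqrt h$.* For any set $A$, (S4) gives

$$
\frac{d}{d\nu}P_\nu^E(A)=\operatorname{Cov}_\nu(1_A,T)\le P^E_\nu(|T-x|)\le Cs .
$$

So the oracle's power is at most $\alpha+Cs$. By Lemma 1(b), our power given any truthful report is at least $\alpha$. Given no report it equals $\alpha$. The regret is thus at most $C\sqrt h=C2^{-k/4}$.

*Step 3: the case $s\ge\sqrt h$.* Put $b=2^{k/4}$. Except with probability at most $2b/H=2\cdot2^{-k/4}$, one block contains $[x-b,x+b]$. Let $D$ be the set defined above for that block. Then $E\setminus D$ is covered by two cells and $\{|t-x|>b\}$. By (S4), its mass under both $P_0^E$ and $P^E_\delta$ is at most

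$$
\zeta=C(h/s+e^{-b/s})\le C2^{-k/4}.
$$

We may assume that $\zeta<1$. For $t\in D$ we have $p_0^D(t)\le p_0(t)/(1-\zeta)$. Hence $L>0$ whenever $T\in D$ and $p_0(T)<\alpha(1-\zeta)$.

By Lemma 1(b), the distribution function of $p_0(T)$ under $P_\delta^E$ is concave. It therefore gives mass at most $\zeta$ to $[\alpha(1-\zeta),\alpha)$. The regret is at most $2\zeta+2b/H\le C2^{-k/4}$.

In both cases, $2^{-k/4}\le C2^{-B/64}$ completes the proof. ∎

**Proof of Theorem 2(b).** Take $E_a=[a,\infty)$ with $a\in[-1,0]$. For $t>a$, the p-value $\bar\Phi(t-\theta)/\bar\Phi(a-\theta)$ is smooth. Its derivative is negative in $t$ and positive in $a$. Its derivative in $\theta$ is positive because the Gaussian hazard rate is strictly increasing. By the implicit function theorem, the bound $L^*(t,a)$ and the critical value $t^*(a,\theta)$ are smooth, with $\partial_aL^*<0$ and $\partial_\theta t^*>0$.

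Restrict to $t\in[1,2]$. Let $\Theta$ be a compact interval containing every value within distance $1$ of some $L^*(t,a)$. We have $t=t^*(a,L^*(t,a))$. By compactness, $|\partial_aL^*|\ge c_0>0$, and for $\theta\in\Theta$,

$$
\phi_\theta(t)\,|\ell(t)-\ell(t^*(a,\theta))|\ge c\,|L^*(t,a)-\theta| .
$$

Apply Lemma 2 with $w_{\theta+\delta}\le1$ and integrate. For almost every $\theta$, the two procedures disagree exactly when $\theta$ lies between $L$ and $L^*$. Hence

$$
\int_{-1}^0\!\int_\Theta\operatorname{Reg}(1_{E_a},\theta)\,d\theta\,da\ge c\int_1^2\mathbb E\int_{-1}^0\min\{1,|L-L^*(t,a)|\}^2\,da\,dt .
$$

Fix $t$ and the procedure's coins. As $a$ varies, $L$ takes at most $2^B$ values. Each is within $c_02^{-B}/4$ of $L^*(t,a)$ on a set of $a$ of measure at most $2^{-B}/2$. So $|L-L^*|\ge c_02^{-B}/4$ on at least half of $[-1,0]$. The right side is thus at least $c4^{-B}$, and the claim follows for some $(a,\theta)$. ∎

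**Proof of Theorem 3.** If $S_j=0$ for all $j<J$, nothing is rejected. Otherwise $\sum_{j\ge J}W_j/\sum_{j<J}W_j$ is continuous and increasing in $\theta$, as in Lemma 1(a). In both cases, $L>\theta$ if and only if $\theta$ is rejected.

*Step 1: validity.* Consider independent pairs $(X_j,S_j)$ for all $j\in\mathbb Z$, with $X_j$ uniform on $I_j$ and $S_j\sim\operatorname{Bernoulli}(\pi(X_j))$. Let $W_j'=S_j\phi_\theta(X_j)$.

For $t\in I_i$, the algorithm's variables can be obtained by conditioning this array on $(X_i,S_i)=(t,1)$ and then imputing. Imputation can only prevent a rejection. Hence

$$
\int\phi_\theta\pi\psi_\theta\le h\,\mathbb E\sum_iW'_i\,1\Big\{\sum_{j\ge i}W'_j<\alpha\sum_jW'_j\Big\}\le\alpha h\,\mathbb E\sum_jW'_j=\alpha w_\theta .
$$

The second inequality holds because the indices counted form an upper tail of total weight at most $\alpha\sum_jW_j'$.

*Step 2: accuracy of the statistic.* The position of the grid plays no role below, so take $\theta=0$. Since $\rho$ is nonincreasing in its first argument, take $w=w_0$. We have $1/B\le h\le24\sqrt{\log B}/B$. It therefore suffices to prove $\operatorname{Reg}\le C\rho(w/h,K)$ when $h\le w$.

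Given $T=t$, the algorithm rejects when $\hat G>0$ and the oracle rejects when $G>0$, where

$$
\hat G=\alpha h\sum_{j<J}W_j-(1-\alpha)h\sum_{j\ge J}W_j,
$$

$$
G=\alpha\int_{-\infty}^t\phi\pi-(1-\alpha)\int_t^\infty\phi\pi=w(\alpha-p_0(t)).
$$

Suppose $|t|\le R/2$. The imputed strata then lie outside $[-R/2,R/2]$, so their Gaussian mass is at most $e^{-R^2/8}=B^{-8}$. Only these strata and $I_J$ contribute bias. Thus $|\mathbb E\hat G-G|\le2h\phi(0)+B^{-8}\le2h$.

Since $0\le W_j\le1$,

$$
\operatorname{Var}\hat G\le h^2\sum_{j\ne J}\mathbb EW_j\le h(w+B^{-8})\le2hw .
$$

If $K<\infty$, then $S_j$ is almost surely constant for all but at most $2K$ strata. When it is constant, $\operatorname{Var}W_j$ is at most the oscillation of $\phi$ on $I_j$. These oscillations sum to at most $2\phi(0)<1$, so also $\operatorname{Var}\hat G\le3Kh^2$. Together,

$$
\mathbb E(\hat G-G)^2\le w^2\tau^2,\qquad\text{where }\tau=3\rho(w/h,K).
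$$

*Step 3: power.* Let $u=p_0(t)<\alpha$ and $|t|\le R/2$. By Markov's inequality, the algorithm fails to reject with probability at most $\min\{1,\tau^2/(\alpha-u)^2\}$.

For $u\le\alpha/2$, this is at most $2\tau/\alpha$. On $[\alpha/2,\alpha]$, the conditional density of $p_0(T)$ under the mean $\delta$ is at most $2/\alpha$, by Lemma 1(b). That range contributes at most

$$
\frac2\alpha\int_0^\infty\min\{1,\tau^2/v^2\}\,dv=\frac{4\tau}\alpha .
$$

It remains to bound the contribution of $|T|>R/2$. The Cauchy–Schwarz inequality gives $\mathbb P_\delta(|T|>R/2)\le e^{\delta^2/2}B^{-4}$ and $w_\delta\ge e^{-\delta^2}w^2\ge e^{-\delta^2}B^{-2}$. The conditional probability of this event is thus at most $CB^{-2}\le Ch/w\le C\tau$. ∎

**Proof of Theorem 4.** We may assume that $wB\ge1$. Otherwise, increase $B$ to $\lceil1/w\rceil$, which changes $\rho$ by at most a factor of $2$. Put $k=\min\{K-2,\lfloor wB\rfloor\}\ge1$. Let $\varepsilon$ be the supremum in the theorem. It suffices to prove that $\varepsilon\ge c\sqrt k/(wB)$. We take $\theta=0$ and write $P=N(0,1)$.

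*Step 1: the events.* Put $n=\lceil200B/k\rceil$ and $\omega=1/(10kn)$, so that $200B\le kn\le201B$. Place $kn$ disjoint intervals of $P$-mass $\omega$ in $[-2,-1)$. Call them *slots*, and divide them into $k$ groups of $n$. Put $N_0=1$ if $k<64$, and $N_0=k/2$ otherwise.

Choose intervals $A_1\subset[1,2]$ and $A_0\subset[-1,0]$ with

$$
P(A_1)=2\alpha w,\qquad P(A_0)=2(1-\alpha)w-\omega N_0 .
$$

All these choices are possible because each of the three unit intervals has mass above $0.1$, and $\omega k\le w/2000$.

Consider sets $E$ consisting of $A_0$, $A_1$ and $N\le k$ slots. With $X=\omega(N-N_0)$, we have $P(E)=2w+X\in[w,3w]$. Hence $(1_E,0)\in\mathcal E(w,K)$.

*Step 2: small regret requires estimating $(N_0-N)_+$.* Put

$$
u=\int_{A_1}(1-\psi_0)\,dP,\qquad v=\int_{E\setminus A_1}\psi_0\,dP,\qquad g=\ell(1)-\ell(0)>0 .
$$

Validity says that $\Delta=\alpha X+u-v\ge0$, so $u\ge\alpha(-X)_+$. We apply Lemma 2 in two cases.

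- If $X\ge0$, we can take $t^*\le0$. The integral over $A_1$ gives $w_\delta\operatorname{Reg}\ge gu$.
- If $X<0$, then $t^*\ge1$. The integral over $E\setminus A_1$ and the term in $\Delta$ give $w_\delta\operatorname{Reg}\ge g(v+\Delta)=g(u+\alpha X)$.

Also, $w_\delta\le3w\ell(2)$. So $U(E)=u/(\alpha\omega)$ satisfies

$$
(N_0-N)_+\le U(E)\le(N_0-N)_++r,\qquad\text{where } r=\frac{3w\ell(2)\varepsilon}{g\alpha\omega}. \tag{S5}
$$

Since $\omega\ge c/B$, it remains to show that $r\ge\sqrt k/16$.

Fix $t\in A_1$ and the procedure's coins. The procedure is then a decision tree that inspects at most $B$ slots. Thus $U$ is a nonnegative mixture of indicators of reaching leaves of such trees.

*Step 3: the case $k<64$.* With no slot present, (S5) gives $U\ge1$. Now add one uniformly random slot. Each tree misses it, and reaches the same leaf, with probability at least $1-B/(kn)\ge1/2$. Hence $\mathbb EU\ge1/2$. Since $N=N_0=1$, (S5) gives $r\ge1/2\ge\sqrt k/16$.

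*Step 4: the case $k\ge64$.* For $\gamma\le1/2$, let each group independently contain one uniformly random slot with probability $\gamma$, and no slot otherwise. Let $F(\gamma)=\mathbb EU$.

The probability of reaching a given leaf is a nonnegative constant times

$$
\gamma^{s}\prod_i(1-\gamma b_i/n).
$$

Here $s$ is the number of groups found to be occupied. The product runs over the other groups, and $b_i$ counts the distinct slots inspected in group $i$. For a reachable leaf, the logarithm of this probability has second derivative in $\log\gamma$ equal to

$$
-\sum_i\frac{\gamma b_i/n}{(1-\gamma b_i/n)^2}\ge-\frac{2B}n\ge-\frac k{100}.
$$

Take

$$
\gamma_1=\frac12,\qquad \gamma_2=\frac12-\frac2{\sqrt k}\ge\frac14,\qquad \gamma_3=\frac{\gamma_2^2}{\gamma_1}\ge\frac12-\frac4{\sqrt k}.
$$

Their logarithms are equally spaced, with spacing at most $8/\sqrt k$. The corresponding probabilities $q_1,q_2,q_3$ of any leaf therefore satisfy $q_2^2\le e^{0.64}q_1q_3\le2q_1q_3$. By the Cauchy–Schwarz inequality,

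$$
F(\gamma_2)^2\le2F(\gamma_1)F(\gamma_3). \tag{S6}
$$

On the other hand, $N\sim\operatorname{Binomial}(k,\gamma)$, so $\mathbb E(k\gamma-N)_+\le\sqrt k/4$. By (S5) and Jensen's inequality,

$$
F(\gamma_2)\ge2\sqrt k,\qquad F(\gamma_1)\le\tfrac14\sqrt k+r,\qquad F(\gamma_3)\le\tfrac{17}4\sqrt k+r .
$$

If $r<\sqrt k/16$, then (S6) gives $4k\le2\cdot\frac5{16}\cdot\frac{69}{16}\,k<3k$, a contradiction. ∎
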